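\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\sky}{\operatorname{sky}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Basic}{\textsc{Basic}}
\newcommand{\Locate}{\textsc{Locate}}
\newcommand{\Sweep}{\textsc{SlabSweep}}
\newcommand{\Lazy}{\textsc{LazyBuckets}}
\newenvironment{algo}[1]{\par\medskip\hrule\smallskip\noindent\textbf{Algorithm} #1\par\begin{enumerate}\setlength{\itemsep}{0pt}}{\end{enumerate}\hrule\medskip}

\begin{document}
\title{Leading Constants for Small Skylines:\\ Randomization Helps in Every Even Dimension from Four On}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Groz, Mallmann-Trenn, Mathieu and Verdugo showed that, in every fixed dimension $d$, a skyline of at most $k$ points can be found among $n$ points with $O(n\log k)$ comparisons. We ask how small the coefficient of $n\log_2 k$ can be made. We count comparisons only, and assume that the points are in general position, that the bound $k$ is given, and that $k\to\infty$ with $n\ge k^{4d}$. For noiseless comparisons we prove that the optimal deterministic coefficient is exactly $d/2$ in every even dimension, whereas the optimal randomized coefficient lies between $(d+2)/4$ and $d/2-1+2/d$. In dimension four the two coefficients are therefore exactly $2$ and $3/2$. Optimal coefficients were previously known only for $d\le3$. We also give bounds for odd dimensions and extend the randomized lower bound to noisy comparisons.
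\end{abstract}

\section{Introduction}
A point $y\in\mathbb R^d$ \emph{dominates} another point $x$ if $y_i\ge x_i$ for all $i$. The \emph{skyline} $\sky(X)$ of a finite set $X$, also called its set of maxima, consists of the points that no other point of $X$ dominates. The number of comparisons needed to find it has been studied since the work of Kung, Luccio and Preparata~\cite{KLP}. This is the natural cost when each comparison is a question put to a person~\cite{GM}.

Groz, Mallmann-Trenn, Mathieu and Verdugo~\cite{GMMV} find a skyline of size $k$ with $O(nd\log(dk))$ comparisons, with or without noise, by placing the points in buckets and discarding dominated buckets. They prove a lower bound of $\Omega(nd\log k)$ for $d\le k$, but it comes from the need to repeat unreliable comparisons and says nothing about the noiseless case. Their algorithm shows that in every fixed dimension the noiseless complexity is of order $n\log k$. The effect of the dimension is thus confined to the leading constant, and that constant is our subject.

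\medskip\noindent{\it Comparison model, and parameters.}
The input $X$ has $n$ points in \emph{general position}: no two agree in any coordinate. The algorithm is given an integer $k\ge|\sky(X)|$. It asks questions of the form ``is $x_i<y_i$?'' for $x,y\in X$, and all other computation is free. Answers are correct unless we say otherwise. Let $D_d(n,k)$ be the optimal worst-case number of comparisons of a deterministic algorithm. Let $R_d(n,k)$ be the optimal worst-case expected number for a randomized algorithm that never errs. Throughout, $d\ge2$ is fixed, $k$ is sufficiently large, logarithms are binary, and hidden constants may depend on $d$.

\medskip\noindent{\it Contributions.}
The following bounds hold for $n\ge k^{4d}$, up to additive terms $O(n\sqrt{\log k})$. All but the randomized upper bounds already hold for $n\ge k^2$.
\begin{itemize}
\item $D_d(n,k)$ lies between $\lfloor d/2\rfloor\, n\log k$ and $\lceil d/2\rceil\, n\log k$.
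\item $R_d(n,k)$ is at least $\frac12(\lfloor d/2\rfloor+1)\,n\log k$.
\item $R_d(n,k)$ is at most $(\frac d2-1+\frac2d)\,n\log k$ for even $d$, and at most $\frac{d-1}2\,n\log k$ for odd $d$.
\item If answers are flipped independently with a fixed probability $\varepsilon<1/2$, and the algorithm fails with probability $o(1)$, the coefficient in the randomized lower bound is multiplied by $(1-o(1))/(1-H(\varepsilon))$. Here $H(\varepsilon)$ is the binary entropy.
\end{itemize}
This settles the deterministic constant in every even dimension, and shows that randomization beats it in every even dimension $d\ge4$. In particular,
\[
D_4(n,k)=(2+o(1))\,n\log k,\qquad R_4(n,k)=\bigl(\tfrac32+o(1)\bigr)\,n\log k .
\]

\begin{figure}[h]
\centering\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|c|}\hline
 & $d=4$ & $d=5$ & $d=6$ & even $d$\\\hline
planar lower bound, and \cite{GMMV} & \multicolumn{4}{c|}{between $1$ and $O(d)$}\\\hline
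this paper, deterministic & $2$ & $[2,3]$ & $3$ & $d/2$\\
this paper, randomized & $3/2$ & $[3/2,2]$ & $[2,7/3]$ & $[\frac{d+2}4,\ \frac d2-1+\frac2d]$\\\hline
\end{tabular}
\caption{The optimal coefficient of $n\log k$ without noise, for $k\to\infty$ and $n\ge k^{4d}$.}
\end{figure}

\noindent{\it Technical core of our bounds.}
Our hard inputs place a staircase in each of $m=\lfloor d/2\rfloor$ coordinate planes. A typical point lies under exactly one staircase, and testing a staircase costs about $\log k$ comparisons. An adversary can force a deterministic algorithm to test all $m$ staircases, while a randomized algorithm tests $(m+1)/2$ on average. The main work is to show that comparing typical points with one another gives no discount.

The algorithms refine the bucket of a point lazily, one digit of one coordinate at a time, so that the total cost is the entropy of the final bucket. Some of this work is wasted on parts of the skyline that turn out not to dominate the point. We show that the waste can be charged to disjoint \emph{pairs} of coordinates. The randomized algorithm picks a coordinate $j$ and makes sure that no digit of it is wasted, so that $j$ belongs to no pair. An entropy inequality then shows that most choices of $j$ save almost a whole pair.

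\medskip\noindent{\it Related work.}
The closest work is that of Chan and Lee~\cite{CL}. They obtain the optimal coefficient $1$, deterministically for $d=2$ and with randomization for $d=3$. Their algorithms need neither a given bound $k$ nor $n$ much larger than $k$. Kirkpatrick and Seidel~\cite{KS} gave the planar $\Omega(n\log k)$ bound and running time $O(n\log^{d-2}k)$ for $d\ge3$; instance-sensitive refinements appear in~\cite{ABC,BR}. We know of no earlier noiseless lower bound with a coefficient larger than $1$. The noisy model is due to~\cite{FRPU}, and exact constants for some Boolean problems in it are given in~\cite{GLX}. The classical example of a gap between deterministic and randomized constants is the median~\cite{FR,BJ}.

We borrow several ideas. The sampled grid of buckets comes from~\cite{GMMV}, and sweeping over quantile slabs from~\cite{CL}. Weighted search in trees of large degree is the standard route to exact constants~\cite{SA,CL}. Pruning with the answers for a random sample is in the spirit of~\cite{Cla}. A union of $k$ orthants has complexity $O(k^{\lfloor d/2\rfloor})$~\cite{BSTY}, and a product of staircases is the standard tight example. Our Lemma~\ref{lem:pair} is an entropic refinement of the argument behind that bound, which spends one orthant on two coordinates.

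\medskip\noindent{\it Organization.}
Section~\ref{sec:pre} introduces lazy bucketing. Sections~\ref{sec:det} and~\ref{sec:rand} give the two algorithms (Theorems~\ref{thm:det} and~\ref{thm:rand}). Section~\ref{sec:lb} states the lower bounds (Theorems~\ref{thm:lbdet} and~\ref{thm:lbrand}). The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
Besides merge sort and linear-time selection, we use two known subroutines.

\begin{theorem}[\cite{GMMV}, \cite{GiM}]\label{thm:known}
(i) In fixed dimension, a deterministic algorithm, which we call \Basic, finds the skyline of $n'$ points with $O(n'\log k)$ comparisons if that skyline has at most $k$ points.
(ii) Given positive probabilities $p_1,\dots,p_b$ on $b$ consecutive intervals, there is a binary search tree that identifies the $i$-th interval with at most $\log(1/p_i)+2$ comparisons.
\end{theorem}

We fix the parameters
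\[
L=\lceil\sqrt{\log k}\,\rceil,\quad b=\lceil k^{3/L}\rceil,\quad K=b^L,\quad \kappa=k\lceil\log k\rceil^2,\quad\lambda=\log\kappa .
\]
Thus $\log b=O(\sqrt{\log k})$, $k^3\le K\le2^Lk^3$ and $\lambda=\log k+O(\log\log k)$.

The \emph{grid} is $G=\{0,\dots,K-1\}^d$. Suppose that a list of fewer than $K$ reference points has been sorted in each coordinate. The \emph{image} of a point $x$ is $\hat x\in G$, where $\hat x_i$ counts the reference points whose $i$-th coordinate is smaller than $x_i$. One comparison decides whether $\hat x_i\ge v$. Also, $x_i\le y_i$ implies $\hat x_i\le\hat y_i$.

We write grid coordinates with $L$ digits in base $b$. A \emph{shape} is a vector $t\in\{0,\dots,L\}^d$. For $g\in G$, let $g[t]$ consist of the first $t_i$ digits of $g_i$, for every $i$. We identify $g[t]$ with the box of all grid points that have these digits, and call it a \emph{bucket}. For $I\subseteq[d]$, the shape $t|_I$ agrees with $t$ on $I$ and is zero elsewhere; $t|_{-i}$ means $t|_{[d]\setminus\{i\}}$.

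Our algorithms keep for each point a current bucket containing its image, initially $G$. To \emph{read} coordinate $i$ is to determine its next digit. We do this by Theorem~\ref{thm:known}(ii), weighting the sub-buckets by a fixed positive probability distribution $\nu$ on $G$. The costs telescope, so reaching a bucket $C$ takes at most
\begin{equation}\label{eq:cost}
\log(1/\nu(C))+2dL
\end{equation}
comparisons in total.

A \emph{region} is either a union of at most $\kappa$ lower orthants $\{g\in G:g\le q\}$ or a union of at most $\kappa$ upper orthants $\{g\in G:g\ge q\}$. The points $q\in G$ are its \emph{apexes}. An \emph{edge} of a bucket is a pair of corners that differ in one coordinate, called its direction.

\begin{algo}{$\Locate(g,F)$, which decides whether $g$ lies in the region $F$}
\item If the current bucket of $g$ is contained in $F$ or disjoint from $F$, report which and stop.
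\item Take the first edge of the bucket, in a fixed order, that has exactly one end in $F$.
\item Read the coordinate of $g$ in the direction of that edge, and return to step 1.
\end{algo}
The edge in step 2 exists: since $F$ is monotone, exactly one of the lowest and highest corners lies in $F$, and a path of edges joins them.

\begin{theorem}\label{thm:query}
Let $S$ be a set of at most $k$ points in a fixed dimension $d'\ge1$, sorted in every coordinate. One can decide whether $S$ contains a point dominating a new point $x$ with $\lfloor d'/2\rfloor\log k+O(\sqrt{\log k})$ comparisons in the worst case.
\end{theorem}
The proof, in the appendix, counts the buckets at which \Locate\ can stop.

\section{Deterministic Skyline Computation}\label{sec:det}
\begin{algo}{$\Sweep(X,k)$ \quad (see Theorem~\ref{thm:det})}
\item Split $X$ along coordinate $1$ into $r=k\lceil\log k\rceil$ slabs of $O(n/r)$ points each. Set $S\gets\emptyset$.
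\item For each slab, from the highest to the lowest:
\begin{enumerate}
\item discard the points dominated by $S$, using Theorem~\ref{thm:query} on coordinates $2,\dots,d$;
\item compute the skyline of the survivors with \Basic\ and add it to $S$, keeping $S$ sorted in every coordinate.
\end{enumerate}
\item Output $S$.
\end{algo}

\begin{theorem}\label{thm:det}
For $n\ge k^2$, we have $D_d(n,k)\le\lceil d/2\rceil\,n\log k+O(n\sqrt{\log k})$.
\end{theorem}
\begin{proof}
Step 1 is a weak form of multiple selection~\cite{KMMS}, for which regular sampling suffices. Let $w=\lceil\log k\rceil$. Sort groups of $\kappa=rw$ points and mark every $w$-th point of each group. Select $r-1$ evenly spaced splitters among the marked points by recursive median finding, and merge the splitters with each group. This takes $n\lambda+O(n)$ comparisons. Each slab has $O(n/\kappa)$ marked points. If a group contributes $a$ of them, it contributes fewer than $(a+1)w$ points. Hence the slab has $O(n/r)$ points.

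By induction, when a slab is reached, $S$ consists of the skyline points of the higher slabs. Every survivor of step 2(a) is then a skyline point or is dominated by a skyline point of its own slab. So step 2(b) is correct, and at most $k$ slabs have survivors. These slabs hold $O(n/\log k)$ points, so step 2(b) costs $O(n)$ in total. Step 2(a) costs $\lfloor(d-1)/2\rfloor\log k+O(\sqrt{\log k})$ per point, and $1+\lfloor(d-1)/2\rfloor=\lceil d/2\rceil$.
\end{proof}

\section{Randomized Skyline Computation}\label{sec:rand}
Algorithm \Sweep\ pays $\log k$ for coordinate $1$ of every point, whether or not that precision is needed. Algorithm \Lazy\ instead picks a random coordinate $j$ and reads one digit of it per round. In round $u$ it tries to discard every point whose domination can be shown using only $u$ digits of coordinate $j$.

\subsection{Finding the Skyline Points Needed in a Round}
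A random sample need not contain any skyline point, so the skyline points must be searched for. This search uses the same buckets as the elimination, which is why it does not increase the leading constant.

We draw three independent samples $Z_1,Z_2,Z_3$ from $X$, uniformly with replacement, of sizes $K-1$, $K^d$ and $\kappa$. The sample $Z_1$ provides the reference points. Fix $j$ and let $j^+=(j\bmod d)+1$. For $g\in G$ and $1\le u\le L$, define the vector $g^{(u)}$ as follows. For $i\ne j$ its $i$-th coordinate is $g_i+1$. Its $j$-th coordinate is one more than the largest number with the same first $u$ digits as $g_j$. Let
\[
U_u(g)=\{y\in X:\hat y\ge g^{(u)}\}.
\]
Every point of $U_u(\hat x)$ dominates $x$. If $U_u(g)\neq\emptyset$, let $\phi_u(g)$ be its point with the largest coordinate $j^+$. Since $U_u(g)$ is closed upwards in $X$, this is a skyline point.

For $z\in Z_3$, the \emph{anchor} of $z$ is obtained from $\hat z^{(u)}$ by raising coordinate $j^+$ to $\max\{\hat y_{j^+}:y\in Z_2\cap U_u(\hat z)\}$. If that set is empty, the anchor is $\hat z^{(u)}$ itself. Define
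\begin{align*}
A_u&=\{g\in G: g\ge a\text{ for the anchor $a$ of some }z\in Z_3\},\\
S_u&=\{y\in\sky(X):\hat y\in A_u\},\\
B_u&=\{g\in G: g^{(u)}\le\hat y\text{ for some }y\in S_u\}.
\end{align*}
By construction, $S_u$ contains $\phi_u(\hat z)$ for every $z\in Z_3$ for which it is defined. Both $A_u$ and $B_u$ are regions, and membership in them depends on coordinate $j$ only through its first $u$ digits. Once those digits are known, \Locate\ never reads coordinate $j$ on these regions.

\subsection{Algorithm and Bounds}
\begin{algo}{$\Lazy(X,k)$ \quad (see Theorem~\ref{thm:rand})}
\item Draw $Z_1,Z_2,Z_3$. Sort $Z_1$ in every coordinate and compute the images of $Z_2$ and $Z_3$ by binary search.
\item Set $\nu(g)=(1+\text{number of draws of $Z_2$ with image }g)/(2K^d)$.
\item Choose $j\in[d]$ uniformly at random. All points are active.
\item For $u=1,\dots,L$, keeping each point's bucket from one call to the next:
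\begin{enumerate}
\item for each active $x$, read coordinate $j$ of $\hat x$ and run $\Locate(\hat x,A_u)$;
\item obtain $S_u$ by running \Basic\ on the active points with image in $A_u$;
\item for each active $x$, run $\Locate(\hat x,B_u)$ and discard $x$ if $\hat x\in B_u$.
\end{enumerate}
\item Output the skyline of the active points, computed by \Basic.
\end{algo}

\begin{theorem}\label{thm:rand}
Let $c_d=\frac d2-1+\frac2d$ for even $d$, and $c_d=\frac{d-1}2$ for odd $d$. For $n\ge k^{4d}$, we have $R_d(n,k)\le c_d\,n\log k+O(n\sqrt{\log k})$.
\end{theorem}
The proof, in the appendix, reduces the expected cost to the entropy of the final bucket of a random point, and bounds the average of this entropy over $j$.

\section{Lower Bounds}\label{sec:lb}
Let $m=\lfloor d/2\rfloor$. Both theorems are proved in the appendix.

\begin{theorem}\label{thm:lbdet}
For $n\ge k^2$, we have $D_d(n,k)\ge m\,n\log k-O(n\log\log k)$.
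\end{theorem}

\begin{theorem}\label{thm:lbrand}
Fix $0\le\varepsilon<1/2$, and let each answer be flipped independently with probability $\varepsilon$. Let $n\ge k^2$. Suppose that a randomized algorithm fails with probability at most $\delta$ on every input of $n$ points in general position with at most $k$ skyline points. Then on some such input it makes at least
\[
\frac{(m+1)/2-2\delta m}{1-H(\varepsilon)}\;n\log k-O(n\log\log k)
\]
comparisons in expectation. In particular, $R_d(n,k)\ge\frac{m+1}2\,n\log k-O(n\log\log k)$.
\end{theorem}
For the noise rate $\varepsilon=1/3$ of~\cite{GMMV} and $\delta\to0$, the coefficient exceeds $6(m+1)$. We do not claim that it is tight when $\varepsilon>0$.

\section{Conclusion}
For small skylines with a given size bound, the noiseless $O(n\log k)$ bound of~\cite{GMMV} can be brought down to the coefficient $d/2$ by deterministic algorithms in even dimension, and to $3/2$ by randomized algorithms in dimension four. Neither coefficient can be lowered. We leave open the deterministic constant for odd $d$ and the randomized constant for $d\ge5$. It would also be interesting to achieve the same constants without knowing $k$, and to determine $R_4(n,k)$ for skylines larger than Theorem~\ref{thm:rand} allows.

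\section*{Appendix: Upper Bounds}
We attach to grid points \emph{short records}, meaning labels from a set of size $2^{O(\sqrt{\log k})}$. Conditioning on a bounded number of short records lowers the entropy of any random variable by $O(\sqrt{\log k})$.

A shape $s$ is a \emph{witness for coordinate $i$} on a set $\Gamma\subseteq G$ if, as $g$ ranges over $\Gamma$,
\begin{itemize}
\item[(W1)] $g[s]$ takes at most $\kappa$ values, and
\item[(W2)] $g[s]$ is a function of $g[s|_{-i}]$.
\end{itemize}
A witness on $\Gamma$ is also a witness on every subset of $\Gamma$.

\begin{lemma}\label{lem:wit}
Fix at most $2L$ regions, a coordinate $i$, and a deterministic procedure that reads digits of a grid point $g$. Consider the points $g$ whose last read of coordinate $i$ is made by \Locate\ on one of these regions. Each such $g$, with final shape $t$, can be given a short record that specifies a shape $s\le t$ with $s_i=t_i$, such that $s$ is a witness for $i$ on the set of points with that record.
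\end{lemma}
\begin{proof}
Let $F$ be the region of that read. By the symmetry $v\mapsto K-1-v$, we may assume that $F$ is a union of lower orthants. Let $t'\le t$ be the shape just before the read, so $t'_i=t_i-1$. Let $c$ be the lower end of the chosen edge. Among the apexes with $q_a\ge c_a$ for all $a\ne i$, choose $q$ with $q_i$ largest. The lower end of the edge is in $F$ and the upper end is not, so $q_i$ and $g_i$ share their first $t'_i$ digits.

Set $s_i=t_i$. For $a\ne i$, let $s_a$ be the length of the common prefix of $q_a$ and $g_a$, truncated to at most $t'_a$. The record lists:
\begin{itemize}
\item the region, the shapes $t'$ and $s$, and the position of the edge in the bucket;
\item digit number $t_i$ of $g_i$;
\item digit number $s_a+1$ of $g_a$, for every $a\neq i$ with $s_a<t'_a$.
\end{itemize}
This record is short. Together with $q$ it determines $g[s]$, which proves (W1).

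For (W2), define $c'_a$ for $a\ne i$. If $s_a=t'_a$, let $c'_a=c_a$. Otherwise let $c'_a$ be the largest number that shares its first $s_a+1$ digits with $g_a$. In the latter case $c_a$ has these digits too, whereas $q_a\ge c_a$ does not. So in both cases $c_a\le c'_a\le q_a$. It follows that $q_i$ is also the largest $i$-th coordinate of an apex that is at least $c'_a$ in every coordinate $a\ne i$. The record and $g[s|_{-i}]$ determine all $c'_a$, hence $q_i$, hence the first $t_i-1$ digits of $g_i$. The next digit is in the record.
\end{proof}

For a random grid point $g$, write $h(t)$ for the entropy of $g[t]$. Let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum. Since $g[s\wedge t]$ is a function of each of $g[s]$ and $g[t]$, the function $h$ is monotone and submodular:
\[
h(s\vee t)+h(s\wedge t)\le h(s)+h(t).
\]
In the next lemma, $\ell$ stands for the digits that are needed and $t$ for the digits that are read.

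\begin{lemma}\label{lem:pair}
Let $g$ be a random point of $\Gamma\subseteq G$, let $\ell,t$ be shapes, and let $I=\{i:t_i>\ell_i\}$. Suppose that every $i\in I$ has a witness $s^i\le t$ on $\Gamma$ with $s^i_i=t_i$. Then there are disjoint two-element sets $P_1,\dots,P_r\subseteq I$, with $r\ge0$, such that
\[
h(t)\le h(\ell)+\sum_{e=1}^r\bigl(\lambda-h(\ell|_{P_e})\bigr).
\]
\end{lemma}
\begin{proof}
We maintain a shape $w\ge\ell$ and a set $J$ of live coordinates, with the invariant
\[
s^i_a\le w_a\qquad\text{for all }i\in J,\ a\notin J .
\]
It holds initially with $w=\ell$ and $J=I$. While $J\ne\emptyset$, pick $a\in J$ and call it \emph{deferred}.
\begin{itemize}
\item If $s^i_a\le\ell_a$ for all $i\in J\setminus\{a\}$, remove $a$ from $J$.
\item Otherwise choose $i\in J\setminus\{a\}$ with $s^i_a$ largest. Form the pair $P=\{i,a\}$, remove it from $J$, and replace $w$ by $w\vee s^i$.
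\end{itemize}
The first case clearly preserves the invariant. So does the second, because afterwards $w_i\ge t_i$, and $w_a\ge s^{i'}_a$ for every live $i'$. In that case $s^i\ge\ell|_P$, so by submodularity and (W1) the value $h(w)$ grows by at most
\[
h(s^i)-h(s^i\wedge w)\le\lambda-h(\ell|_P).
\]

It remains to show that, for the final $w$, the bucket $g[w]$ determines $g[t]$. We have $w_i\ge t_i$ for every coordinate that was not deferred. Treat the deferred coordinates in reverse order of removal, and let $a$ be the current one. If $i$ was not live when $a$ was picked, the invariant gives $s^a_i\le w_i$. For every other $i\ne a$, the first $t_i\ge s^a_i$ digits of $g_i$ are already determined. So $g[s^a|_{-a}]$ is determined, and (W2) yields the first $t_a$ digits of $g_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
Use the grid of dimension $d'$ with $S$ as reference points. Then $y\in S$ dominates $x$ exactly when $\hat x\le\hat y$, so the query is a call of \Locate\ on one region. The buckets at which this call can stop partition $G$. Let $\Lambda$ be their number.

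Choose one grid point in each of these buckets, and let $g$ be uniform among the chosen points. Its final bucket has entropy $\log\Lambda$. Condition on the final shape $t$ and on the records of Lemma~\ref{lem:wit}. Lemma~\ref{lem:pair} with $\ell=0$ gives $h(t)\le\lfloor d'/2\rfloor\lambda$. Hence $\log\Lambda\le\lfloor d'/2\rfloor\lambda+O(\sqrt{\log k})$. Now apply~\eqref{eq:cost} with a distribution $\nu$ that gives each final bucket mass $1/\Lambda$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rand}}
Let $F^*$ be the set of grid points that are strictly smaller, in every coordinate, than the image of some skyline point. It is a union of at most $k$ lower orthants. For $g\in F^*$, fix a minimal shape $\ell(g)$ such that the bucket $g[\ell(g)]$ lies in $F^*$. All entries of $\ell(g)$ are positive, since no point of $F^*$ has a coordinate equal to $K-1$.

\begin{lemma}\label{lem:target}
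Each $g\in F^*$ can be given a short record that specifies $\ell=\ell(g)$, such that $\ell$ is a witness for every coordinate on the set of points with that record.
\end{lemma}
\begin{proof}
Record $\ell$ and digit number $\ell_i$ of $g_i$ for every $i$. Let $c$ be the highest corner of $g[\ell]$. Let $v_i$ be the largest $i$-th coordinate of an apex of $F^*$ that is at least $c$ in all other coordinates. Then $v_i\ge c_i$, because $c\in F^*$. Moreover $v_i$ shares its first $\ell_i-1$ digits with $g_i$, since otherwise $\ell_i$ could be decreased. As $v_i$ depends only on $g[\ell|_{-i}]$, this proves (W2). An apex $q\ge c$ satisfies $c_i\le q_i\le v_i$ for all $i$. So $q$ and the record determine $g[\ell]$, which proves (W1).
\end{proof}

The saving over deterministic algorithms comes from the following inequality.

\begin{lemma}\label{lem:avg}
Let $g$ be a random point of $\Gamma$, and let $\ell$ be a witness for every coordinate on $\Gamma$. For each $j\in[d]$, let $t^j$ be a shape with $t^j_j\le\ell_j$ such that $\ell,t^j$ satisfy the hypothesis of Lemma~\ref{lem:pair}. Then $\frac1d\sum_jh(t^j)\le c_d\lambda$.
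\end{lemma}
\begin{proof}
For $E\subseteq[d]$, let $f(E)=h(\ell)-h(\ell|_{[d]\setminus E})$. This function is monotone and supermodular. By (W2) it vanishes on sets of size at most one, and by (W1) we have $f([d])=h(\ell)\le\lambda$.

Apply Lemma~\ref{lem:pair} to $t^j$. Let $r_j$ be the number of pairs, and let $E_j$ be the set of coordinates in no pair. Then $j\in E_j$. Since entropy is subadditive,
\[
h(t^j)\le r_j\lambda+f(E_j).
\]
Suppose that $d=2m+1$. Either $r_j\le m-1$, or $r_j=m$ and $E_j=\{j\}$. In both cases $h(t^j)\le m\lambda$.

Suppose that $d=2m$, so $r_j\le m-1$. If $r_j\le m-2$, then $h(t^j)\le(m-1)\lambda$. For every other $j$ the set $E_j=\{j,j'\}$ is an edge on the vertex set $[d]$, and it suffices to show that the values $f(E_j)$ of these edges sum to at most $2\lambda$. The edges with $j'>j$ form a forest, and so do those with $j'<j$. The edges of a forest can be ordered so that each edge $E$ meets the union $V$ of the earlier ones in at most one vertex. Then
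\[
f(V\cup E)\ge f(V)+f(E)-f(V\cap E)=f(V)+f(E).
\]
So each forest contributes at most $f([d])\le\lambda$, and $\sum_jh(t^j)\le d(m-1)\lambda+2\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Only dominated points are discarded, so every skyline point stays active. The set of points with image in $A_u$ is closed upwards in $X$, so step 4(b) does return $S_u$. The output is therefore always correct. Step 1 costs $O(K^d\log K)=O(n)$. We now bound the other steps.

\medskip\noindent{\bf Step 4(b).}
A \emph{stripe} is a set $\{x\in X:\hat x_i=v\}$. Cut the order of $X$ in each coordinate into blocks of $\lceil2n\ln K/(K-1)\rceil$ points. With probability at least $1-d/K$, the sample $Z_1$ meets every full block. Hence the largest stripe has expected size $O(n\log K/K)$.

Fix $Z_1$, $j$, $u$ and $z\in Z_3$, and list $U_u(\hat z)$ by decreasing coordinate $j^+$. The expected number of entries before the first member of $Z_2$, counting all entries if there is none, is at most $\sum_{i=1}^n(1-i/n)^{K^d}\le n/K^d$. A point whose image is at least the anchor of $z$ either is one of these entries or shares a stripe with that first member. So the expected number of points with image in $A_u$ is $O(\kappa n\log K/K)=O(n/k)$. Over all rounds, step 4(b) costs $O(n)$ in expectation.

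\medskip\noindent{\bf Step 5.}
Call $g\in G$ \emph{bad} if $g\notin F^*$, or if for some $j$ and $u$ the point $\phi_u(g)$ is defined and is not of the form $\phi_u(\hat z)$ with $z\in Z_3$. Call it \emph{good} otherwise. Let $\beta$ be the fraction of the points of $X$ whose image is bad.

A point with image outside $F^*$ shares a stripe with a skyline point. The expected fraction of such points is $O(k\log K/K)$. For fixed $Z_1,j,u$, let $\pi_y$ be the fraction of points $x$ with $\phi_u(\hat x)=y$. The second condition holds for an expected fraction $\sum_{y\in\sky(X)}\pi_y(1-\pi_y)^\kappa\le k/\kappa$. Summing over $j$ and $u$ gives $\E\beta=O(1/\log k)$.

Let $g$ be good and let $u=\ell(g)_j$. The highest corner of $g[\ell(g)]$ lies in $F^*$, so $U_u(g)\ne\emptyset$. Then $\phi_u(g)\in S_u$, and so $g\in B_u$. Thus, for every choice of $j$,
\begin{equation}\label{eq:early}
\text{a point with good image $g$ is discarded by round }\ell(g)_j .
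\end{equation}
In particular, step 5 costs $O(\beta n\log k)$, which is $O(n)$ in expectation.

\medskip\noindent{\bf Reading digits.}
Fix the three samples. Let $g$ be the image of a uniformly random point of $X$, and let $\mu$ be its distribution. For each $j$ the regions $A_u,B_u$ are now fixed, so steps 4(a) and 4(c) form a decision tree on digits. Its leaves are buckets that partition $G$. Let $C_j$ be the leaf containing $g$, and let $t^j$ be its shape. By~\eqref{eq:cost} and the data-processing inequality for the Kullback--Leibler divergence, the average cost per point is at most
\[
H(C_j)+\mathrm{KL}(\mu\|\nu)+2dL ,
\]
where $H(C_j)$ is the entropy of $C_j$. A binomial variable $Y$ with parameters $N$ and $p>0$ satisfies $\E[1/(1+Y)]\le1/(Np)$. Hence $\E_{Z_2}[\mu(g')/\nu(g')]\le2$ for every $g'\in G$, and Jensen's inequality gives $\E\,\mathrm{KL}(\mu\|\nu)\le1$.

Define the \emph{type} of $g$ as follows. All bad points have one type. The type of a good point consists of the shapes $t^1,\dots,t^d$, the record of Lemma~\ref{lem:target}, and the records of Lemma~\ref{lem:wit} for every $j$ and every $i\ne j$ with $t^j_i>0$. The type has entropy $O(\sqrt{\log k})$.

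Conditionally on a good type, Lemma~\ref{lem:avg} applies. Indeed, coordinate $j$ is read once per round, so~\eqref{eq:early} gives $t^j_j\le\ell_j$, and all other coordinates are read only by \Locate. Conditionally on the bad type, $C_j$ has entropy at most $d\log K$. Therefore
\[
\frac1d\sum_{j=1}^dH(C_j)\le c_d\lambda+\beta d\log K+O(\sqrt{\log k}).
\]
Taking expectations over the samples completes the proof.
\end{proof}

\section*{Appendix: Lower Bounds}
\subsection*{The Hard Inputs}
Let $\tau=\lceil\log k\rceil$, $T=\tau^3$ and $W=\lfloor(k-1)/(mT)\rfloor$. For $i\in[m]$, \emph{plane $i$} consists of coordinates $2i-1$ and $2i$.

For each plane $i$ and each integer $0\le v<WT$ there is a \emph{guard}. Its coordinates in plane $i$ are $(v+\frac12,-v)$, and its \emph{slot} is $\lfloor v/T\rfloor$. All other coordinates of guards are fixed distinct numbers larger than $WT$.

The other $N=n-mWT\ge n-k$ points are \emph{probes}. Give the probes $x$ fixed distinct numbers $\theta_x\in(0,\frac12)$. Each pair $(x,i)$ of a probe and a plane is a \emph{variable}, with a \emph{slot} $\alpha\in\{0,\dots,W-1\}$, an \emph{offset} $\sigma\in\{0,\dots,T-1\}$ and a \emph{flag} $\gamma\in\{0,1\}$. The coordinates of $x$ in plane $i$ are $(z,-z)$, where
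\[
z=T\alpha+\sigma+\gamma/2+\theta_x .
\]
If $d$ is odd, the last coordinate of $x$ is $\theta_x$.

These inputs are in general position, and no probe dominates another. Guard $v$ of plane $i$ dominates $x$ exactly when the variable $(x,i)$ has $T\alpha+\sigma=v$ and $\gamma=0$. So a probe is in the skyline exactly when all its flags are $1$. If there is at most one such probe, the skyline has at most $k$ points. In both proofs, the slots of the variables are independent and uniform.

\subsection*{The Cost of Finding Equal Slots}
We follow an execution and keep track of what has been \emph{disclosed}. This is only bookkeeping and does not alter the algorithm. The \emph{items} of a plane are its variables and its guards. A comparison has a predetermined outcome unless it compares two items of a plane in a coordinate of that plane.

The items of each plane are partitioned into \emph{components}. Initially the guards form one component and each variable forms its own. When items of different components are compared, we disclose whether their slots are equal. If they are, the two components \emph{merge}. Thus all slots in the component of the guards are known, and in any other component all slots are equal.

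Each component is \emph{open} or \emph{closed}. In an open component, all offsets and flags are disclosed. A closed component consists of fewer than $\tau$ variables with distinct offsets, and only the order of these offsets is disclosed. Initially the components of guards are open and all others are closed. A merged component is closed if both parts were closed, it has fewer than $\tau$ variables, and its offsets are distinct. Otherwise it is open. If only the last of the three conditions fails, we call the merge a \emph{clash}.

The disclosed data determine the true outcome of every comparison inside a component, including the one that has just caused a merge. Every other comparison between items is decided by the slots alone. Hence \emph{a flag has no influence on the execution until its variable becomes open}.

Let $Q$ be the number of comparisons and $M$ the number of merges. Let $V$ be the final number of open variables and $Y$ the number of clashes. An open component without guards has at least $\tau$ variables or results from a clash in one of its parts. So there are at most $mN/\tau+Y$ such components at the end, and
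\begin{equation}\label{eq:merge}
M\ge V-mN/\tau-Y .
\end{equation}

\begin{lemma}\label{lem:info}
Let the noise rate be $0\le\varepsilon<1/2$. Suppose that the offsets and flags are either drawn independently of the slots, or chosen during the execution by a deterministic rule from the earlier answers and disclosures. Then
\[
\E Q\ge\frac{\log k-O(\log\log k)}{1-H(\varepsilon)}\;\E M .
\]
\end{lemma}
\begin{proof}
We may assume $\E Q<\infty$. For each comparison between different components, write the symbol ``merge'' if the slots are equal, and otherwise write the reported answer, ``yes'' or ``no''. Let $\Pi$ be the resulting word and $Q'\le Q$ its number of symbols other than ``merge''. Let $\boldsymbol\alpha$ be the vector of slots of the variables. Let $\omega$ collect all randomness other than $\boldsymbol\alpha$ and the noise in these $Q'$ answers; we draw the noise of the other answers from a separate sequence. Then $\omega$ is independent of $\boldsymbol\alpha$, and $(\omega,\Pi)$ determines the execution.

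Each merge removes one component without guards. So given $(\omega,\Pi)$, at most $W^{mN-M}$ values of $\boldsymbol\alpha$ are possible, and
\[
I(\boldsymbol\alpha;\Pi\mid\omega)\ge\E M\cdot\log W .
\]
For fixed $\omega$, the possible words $\Pi$ are prefix-free. Give ``merge'' probability $1/\tau$ and each other symbol probability $(1-1/\tau)/2$. Gibbs' inequality yields
\[
H(\Pi\mid\omega)\le\E Q'\cdot\log\frac{2}{1-1/\tau}+\E M\cdot\log\tau .
\]
Given $\omega$, $\boldsymbol\alpha$ and a prefix of $\Pi$, the next symbol, if there is one, is either certainly ``merge'' or a known bit flipped with probability $\varepsilon$. By the chain rule, $H(\Pi\mid\omega,\boldsymbol\alpha)=H(\varepsilon)\,\E Q'$. Combining the three relations,
\[
\bigl(1-H(\varepsilon)+O(1/\tau)\bigr)\,\E Q'\ge\E M\cdot\log(W/\tau).
\]
The lemma follows, since $\log(W/\tau)=\log k-O(\log\log k)$.
\end{proof}

\subsection*{Proofs of Theorems~\ref{thm:lbdet} and~\ref{thm:lbrand}}
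\begin{proof}[Proof of Theorem~\ref{thm:lbdet}]
Fix a correct deterministic algorithm. We choose offsets and flags during its execution. When two closed components with fewer than $\tau$ variables in total merge, we concatenate their orders, so no clash ever occurs. When closed variables become open, there are fewer than $2\tau\le T$ of them, and we give them distinct offsets that respect the disclosed orders. A variable receives flag $0$ if it is the last variable of its probe to become open, and flag $1$ otherwise.

When the algorithm stops, open the remaining components one by one by the same rule. This yields an input that agrees with all answers and in which every probe is dominated. Suppose that some probe still had a closed variable when the algorithm stopped. Then its flag $0$ was assigned afterwards. Changing that flag to $1$ gives an input with at most $k$ skyline points, the same answers, and a different skyline. This contradicts correctness.

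Hence $V=mN$, and~\eqref{eq:merge} gives $M\ge(1-1/\tau)mN$. By Lemma~\ref{lem:info} with $\varepsilon=0$, some choice of slots forces $m\,n\log k-O(n\log\log k)$ comparisons.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbrand}]
Choose all offsets independently and uniformly. For each probe, independently choose a uniformly random plane, and set its flag to $0$ in that plane and to $1$ in the others.

We first bound the clashes. Condition on all randomness except the offsets, and on the disclosures made so far. The only constraints on closed offsets are that, within each closed component, they are distinct and appear in the disclosed order. So the sets of offsets of the closed components are independent and uniform among sets of their sizes. A merge is therefore a clash with probability at most $\tau^2/T=1/\tau$. There are at most $mN$ merges, so $\E Y\le mN/\tau$.

Next we bound $\E V$. Fix a probe $x$. Consider a second execution with the same random choices, except that all flags of $x$ are $1$. List the variables of $x$ in the order in which they become open in this second execution, followed by those that stay closed. The list is independent of the plane chosen for $x$. So the position $\rho$ of the chosen variable in the list is uniform on $[m]$.

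The two executions agree until the chosen variable becomes open. If it does, at least $\rho$ variables of $x$ are open in the first execution. If it does not, the two executions return the same output for inputs with different skylines, so one of them fails. Both inputs have at most $k$ skyline points, so this has probability at most $2\delta$. The expected number of open variables of $x$ is thus at least $(m+1)/2-2\delta m$. Summing over the probes and using~\eqref{eq:merge},
\[
\E M\ge\Bigl(\frac{m+1}2-2\delta m-\frac{2m}\tau\Bigr)N .
\]
Lemma~\ref{lem:info} now gives the claimed bound on average over our inputs, and hence for one of them.
\end{proof}

\end{document}
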